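# How many covariance differences must be computed to find a differential gene module?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressed spectral screening selects differentially co-expressed genes after computing only part of the difference between two sample covariance matrices. We determine, up to logarithmic factors, how many entries any method of this kind needs. We consider two groups of $n$ continuous sub-Gaussian observations on $p$ genes. Their covariances differ by an incoherent low-rank block on $m$ genes, with entries of scale $\delta$. A query returns one exact entry of the sample difference, computed from a chosen number of subjects. Put $k=\max\{1,1/(n\delta^2)\}$ and $n_*=1/\delta+1/(m\delta^2)$. Suppose that $m$ is large, $m/p$ is small, and $n$ exceeds the information limit $n_*$ by logarithmic factors. Then the minimax number of queries is
$$kp+\min\{(kp/m)^2,\ p/(m\delta^2)\}$$
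for adaptive procedures, and $p\min\{kp/m,\ n_*\}$ for nonadaptive ones. Above these budgets the module can be recovered exactly, in two rounds and one round respectively. Below them, no procedure recovers a fixed fraction of it in a Gaussian model. The lower bounds hold for the actual, dependent entries of the sample matrix, with no added noise and no computational conjecture.

## 1 Introduction

### 1.1 Differential co-expression analysis under a computing budget

Differential co-expression analysis looks for genes whose mutual dependence changes between two conditions (Zhu et al., 2017; Bodwin et al., 2018). With tens of thousands of genes, forming all pairwise covariances is already expensive. Li, Tang and Chatrath (2021) proposed compressed spectral screening (CSS) for this reason. It computes a random proportion $\rho$ of the entries of $\hat\Sigma_1-\hat\Sigma_2$ and ranks genes by the leading eigenvectors of the resulting sparse matrix.

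They recommend $\rho\gtrsim n/p$, or at least order $np$ entries. In our notation, their exact recovery theorem uses all entries and needs $n\gtrsim (p/m)^2\delta^{-2}\log p$. Their theorem for the compressed method gives a vanishing proportion of errors from $\rho p^2\gg np^3/(m\delta)^2$ entries. This leaves open how many entries are really needed, and whether it helps to choose them after seeing earlier ones.

Related questions have been answered when the entries are independent. Rácz and Schiffer (2020) showed that finding a planted clique takes about $p+(p/m)^2$ adaptive queries. Huleihel, Mazumdar and Pal (2021) and Huleihel (2026) studied the detection of other planted subgraphs. For Gram matrices, Fernández, Woodruff and Yasuda (2019) proved worst-case query bounds for regression and clustering, and used inner products as sketches to cluster Gaussian mixtures. Couillet, Chatelain and Le Bihan (2021) analyzed spectral methods under random masks. Castro, Lugosi and Savalle (2014) studied adaptive sensing of raw coordinates in the Gaussian model that we use for our lower bounds.

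Sample covariances behave differently from independent entries. The difference matrix has rank at most $2n$, so some entries determine others. Even a query between a module gene and an unrelated gene is informative, because it measures a projection of the module gene's data. An argument that counts only the queries inside the module can therefore give the wrong answer. To our knowledge, no matching bounds were previously available for this problem.

### 1.2 The optimal budgets

Define
$$k=\max\Big\{1,\frac1{n\delta^2}\Big\},\qquad n_*=\frac1\delta+\frac1{m\delta^2}.$$
Roughly, $k$ is the number of known module genes needed to classify one more gene, and $n_*$ is the sample size needed when all data are available. Our main result is that the adaptive and nonadaptive minimax budgets are, up to logarithmic factors,
$$Q_{\rm ad}=kp+\min\Big\{\Big(\frac{kp}{m}\Big)^2,\ \frac{p}{m\delta^2}\Big\},\qquad Q_{\rm na}=p\min\Big\{\frac{kp}{m},\ n_*\Big\}.\tag{1}$$
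It holds for incoherent low-rank differences and continuous sub-Gaussian data, when $m$ is large, $m/p$ is small, and $n$ exceeds $n_*$ by logarithmic factors. Queries are exact and may use an initial subset of the subjects. Section 4 gives the precise statements.

The upper bounds follow a seed-and-extend strategy, as in Rácz and Schiffer (2020). The main work is in the lower bounds, which use the two-sample structure. A difference of two Gram matrices is *bilinear* in the sum and the difference of the data matrices. After conditioning on either one, every query is a linear measurement of the other. This lets us show that sampling noise hides the membership of individual genes from an adaptive procedure.

**Organization of the paper.** Section 2 describes the query model and the algorithm. Section 3 covers tuning and computation. Section 4 states the theorems, and Section 5 discusses their limits. Proofs are in the Appendix.

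## 2 Methodology

**Notations.** Write $[p]=\{1,\dots,p\}$ and $L=\log(np)$. The Euclidean and spectral norms are both denoted by $\|\cdot\|$. For a matrix $M$, $M_{ST}$ is the submatrix with rows $S$ and columns $T$, and $M^\circ$ is $M$ with its diagonal set to zero. Let $\|M\|_{(s)}=\max_{|T|\le s}\|M_{TT}\|$.

We have independent i.i.d. samples $x_1,\dots,x_n$ and $y_1,\dots,y_n$ in $\mathbb R^p$, with mean zero and covariances $\Sigma_1$ and $\Sigma_2$. Let $D=\Sigma_1-\Sigma_2$. The target is a module $\mathcal G$ of $m$ genes that supports $D^\circ$. For $r\le n$, put
$$\hat D_r=\frac1r\sum_{a\le r}(x_ax_a^\top-y_ay_a^\top).$$

A *query* $(i,j,r)$ returns $(\hat D_r)_{ij}$, and $i=j$ is allowed. A *procedure with budget $Q$* makes at most $Q$ queries and returns a set $\hat{\mathcal G}$ of at most $m$ genes. It may randomize, use unlimited computation, and know the numerical parameters of the model. It is *nonadaptive* if all queries are chosen before any answer is seen. CSS for covariances is a nonadaptive design with $r=n$.

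### 2.1 Exact completion of a block

Stack the first $r$ observations of both groups as the rows of $Z\in\mathbb R^{2r\times p}$. Then $r\hat D_r=Z^\top{\rm diag}(I_r,-I_r)Z$. If the observations have densities, any $2r$ columns of $Z$ are almost surely linearly independent. For disjoint sets $I_1,I_2$ of $2r$ genes, substitution gives the skeleton identity (Goreinov et al., 1997)
$$(\hat D_r)_{ij}=(\hat D_r)_{iI_2}\big[(\hat D_r)_{I_1I_2}\big]^{-1}(\hat D_r)_{I_1j}.\tag{2}$$

To obtain a block $(\hat D_r^\circ)_{SS}$ with $|S|>4r$, choose $I_1,I_2\subset S$, query the off-diagonal pairs in $S$ that meet $I_1\cup I_2$, and apply (2). Smaller blocks are queried directly. The cost is at most $|S|\min\{|S|,4r\}$ queries.

### 2.2 Seeded spectral screening

The algorithm estimates the differential eigenvectors on a small pool of genes. It then scores every gene against them, using fresh subjects. The constant $\mu$ is the incoherence parameter of Assumption 1 below.

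**Algorithm 1 (Seeded spectral screening).** Given integers $s\le m$ and $r\le n/2$:

1. Put each gene in a pool $S$ independently with probability $s/m$. Abort if $|S|>2sp/m$. Obtain $(\hat D_r^\circ)_{SS}$ as in Section 2.1.
2. Let $\hat B$ minimize $\|(\hat D_r^\circ)_{SS}-B\|_{(4s)}$ over symmetric $B$ with at most $2s$ nonzero rows. Let $T$ index these rows. Let $\hat U$ consist of the orthonormal eigenvectors of $\hat B$ whose eigenvalues have magnitude at least $s\delta/(4\mu)$.
3. Query $\hat D_r$ and $\hat D_{2r}$ on the off-diagonal pairs of $T\times[p]$. This gives the rows in $T$ of $\tilde D=(2\hat D_{2r}-\hat D_r)^\circ$.
4. Return the $m$ genes with the largest scores $\|\hat U^\top\tilde D_{Sj}\|$.

The scores are computable because $\hat U$ vanishes outside $T$. The algorithm uses two rounds and at most
$$\frac{2sp}m\min\Big\{\frac{2sp}m,\ 4r\Big\}+4sp\tag{3}$$
queries, all off the diagonal.

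## 3 Practical considerations: tuning and computation

**Tuning.** Let $C_1$ be a large constant. Unless stated otherwise, we take
$$s=\min\{m,\lceil4C_1Lk\rceil\},\qquad r=\big\lceil C_1L\max\{s,\ 1/(s\delta^2)\}\big\rceil.\tag{4}$$

**One-round versions.** Adaptivity can be removed in two ways.

- Query all off-diagonal pairs of $S\times[p]$ in advance, at both $r$ and $2r$. This costs at most $4sp^2/m$.
- Take $s=\min\{m,\lceil C_1L+1/\delta\rceil\}$, with $r$ given by (4). Complete the whole of $\hat D_r^\circ$ and $\hat D_{2r}^\circ$ by (2). This costs at most $12rp$.

We use the cheaper one.

**A fast version.** Step 2 searches over subsets and can take exponential time. When $n\delta^2$ exceeds a large multiple of $L$, the search is unnecessary. Take $s=\min\{m,\lceil C_1L\rceil\}$ and $r=\lceil C_1L/\delta^2\rceil$. Obtain $\hat B$ by hard thresholding the entries of $(\hat D_r^\circ)_{SS}$ at a suitable multiple of $\sqrt{L/r}$, and abort if more than $2s$ rows survive.

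## 4 Theoretical properties

Fix constants $\mu\ge1$ and $\sigma\ge2$. The constants $C,C_0,C_1$ depend only on these, and $C$ may change from line to line.

**Assumption 1 (Incoherent low-rank difference).** For $i\ne j$, $D_{ij}=\delta a_i^\top Ja_j$. Here $J$ is a $K\times K$ diagonal matrix of signs, and the $a_i^\top$ are the rows of $A\in\mathbb R^{p\times K}$. We have $a_i=0$ for $i\notin\mathcal G$, $\ \mu^{-1}\le\|a_i\|^2\le\mu$ for $i\in\mathcal G$, and $A^\top A\succeq(m/\mu)I_K$.

Taking traces gives $K\le\mu^2$. The rank need not be known. The assumption covers the constrained incoherence model of Li et al. (2021) when $D$ has bounded rank and nonzero eigenvalues of order $m\delta$.

**Assumption 2 (Tails).** Each of $z=x_1$ and $z=y_1$ has a Lebesgue density, and
$$\|w^\top z\|_{\psi_2}^2\le\sigma^2\big(\|w\|^2+\delta\|A^\top w\|^2\big)\quad\text{for all }w\in\mathbb R^p.$$

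The background covariance is unknown and may be dense. Throughout, we work in the range
$$0<\delta\le\tfrac12,\qquad C_0\le m\le p/2,\qquad n\ge C_0L(n_*+L),\tag{5}$$
where $C_0$ is sufficiently large.

**Theorem 1 (Strong consistency).** *Under Assumptions 1 and 2 and condition (5), each of the following returns exactly $\mathcal G$ with probability at least $1-1/p$.*

*(a) Algorithm 1, with budget $CL^3Q_{\rm ad}$.*

*(b) Its one-round version, with budget $CL^2Q_{\rm na}$.*

*(c) If $n\delta^2\ge C_0L$, the fast version, with budget $CL^2Q_{\rm ad}$. It uses $O(L^3\delta^{-2}(p+p^2/m^2))$ arithmetic operations, including the computation of the entries. Here the tail bound is needed only for coordinate vectors $w$.*

The lower bounds already hold in a simple Gaussian model.

**Definition 1.** For $G\subset[p]$, let $P_G$ be the Gaussian law in which $\Sigma_2=I$, and $\Sigma_1$ has unit diagonal, entry $\delta$ between distinct genes of $G$, and zeros elsewhere. The *recall* of a procedure is $\mathbb E|\hat{\mathcal G}\cap\mathcal G|/m$, where $\mathcal G$ is a uniformly random $m$-subset and the data follow $P_{\mathcal G}$.

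This model satisfies both assumptions, with $A$ the indicator vector of $\mathcal G$. Random guessing has recall $m/p$.

**Theorem 2 (Impossibility of weak consistency).** *Under (5), every procedure with budget $Q$ satisfies*
$$\text{recall}\le C\Big(\frac mp+\frac{L^2Q}{Q_{\rm ad}}\Big).$$
*For nonadaptive procedures, the same bound holds with $Q_{\rm na}$ in place of $Q_{\rm ad}$.*

When $m/p$ is small, Theorems 1 and 2 establish (1). They also show that finding a fixed fraction of the module costs as much as finding all of it, up to logarithmic factors. The sample size condition is necessary up to such factors: even with the raw data, the recall is at most $2m/p+\sqrt{n/n_*}$ (see the end of the Appendix).

A procedure might also inspect the two covariances separately. A *separate query* $(i,j,r)$, with $i\ne j$, returns both $r^{-1}\sum_{a\le r}x_{ai}x_{aj}$ and $r^{-1}\sum_{a\le r}y_{ai}y_{aj}$. Theorem 1 applies to such queries as well.

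**Theorem 3 (Separate covariances).** *Under (5), the nonadaptive bound of Theorem 2 holds unchanged for separate queries. The adaptive bound holds with $Q_{\rm ad}$ replaced by*
$$kp+\min\{kp^2/m^2,\ p/(m\delta^2)\}.$$
*This equals $Q_{\rm ad}$ if $n\delta^2\ge1$ or $nm\le p$.*

The lower bounds rest on the following lemma. For a deterministic procedure, a *transcript* of length $t$ is the list of its first $t$ answers. It determines the first $t+1$ queries, or the output if $t=Q$. Let $d_t(j)$ be the number of the first $t$ queries that involve $j$. Let $e_t(j,G)$ be the number of distinct genes of $G\setminus\{j\}$ that these queries pair with $j$.

**Lemma 1 (Sampling noise hides membership).** *There is an absolute constant $c_0\in(0,1)$ such that the following holds under (5). Let $1\le|G|<m$ and $j\notin G$. Let $E$ be a measurable set of transcripts of length $t$. Suppose that one of the conditions*
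$$n\delta^2e_t(j,G)+Ld_t(j)/n_*\le c_0/L,\tag{H1}$$
$$n\delta^2e_t(j,G)+\delta^2\sum_{i\in G}\min\{n,\ Ld_t(i)\}\le c_0/L\tag{H2}$$
*holds throughout $E$. Then $P_{G\cup\{j\}}(E)\le8P_G(E)+Cp^{-10}$.*

Condition (H2) does not involve $d_t(j)$. A gene can therefore stay hidden after arbitrarily many queries against genes outside the module.

The conclusion is a form of differential privacy supplied by the data themselves, in the spirit of Bhaskar et al. (2011). We use it to control adaptive selection, an idea due to Dwork et al. (2015). Some genes will escape both conditions. We show that there are too few of them to reveal the rest, much as in subcritical bootstrap percolation (Janson et al., 2012).

We now illustrate the results with a spike of constant strength, $\delta=1/m$. If (5) holds and $n\ge m^2$, then
$$Q_{\rm ad}\asymp p+\min\{p^2/m^2,\ pm\},\qquad Q_{\rm na}\asymp\min\{p^2/m,\ pm\}.$$
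The hardest module size thus costs $p^{4/3}$ adaptive queries, against $p^{3/2}$ nonadaptive ones. The table gives three cases with $\delta=1/m$, ignoring logarithms.

| $m$ | $n$ | CSS rule of thumb, $np$ | $Q_{\rm na}$ | $Q_{\rm ad}$ |
|---|---|---|---|---|
| $p^{1/3}$ | $p^{2/3}$ | $p^{5/3}$ | $p^{4/3}$ | $p^{4/3}$ |
| $p^{1/2}$ | $p^{5/6}$ | $p^{11/6}$ | $p^{3/2}$ | $p^{4/3}$ |
| $p^{1/2}$ | $p$ | $p^{2}$ | $p^{3/2}$ | $p$ |

For $m\ll p^{1/3}$ the optimal budget is $pm$, well below the planted clique value $p^2/m^2$. This saving comes from the dependence between entries.

## 5 Discussion

The budgets in (1) describe the best possible use of individual covariance differences, up to logarithmic factors. A second round of queries can save a polynomial factor, and further rounds can save only logarithmic factors.

The results have several limits.

- They count entries. Algorithms that process the raw data in other ways, such as those of Valiant (2015) and Iakovidis and Pensia (2026), fall outside the lower bounds.
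- We prove a polynomial running time only when $n\delta^2\ge C_0L$.
- The upper bounds use subsets of the subjects, and identity (2) uses exact arithmetic. We have not studied numerical stability or run experiments.
- For adaptive separate queries with $n\delta^2<1$ and $nm>p$, our bounds may differ by a factor of up to $k$.
- Sample-normalized Pearson correlations and Spearman correlations are not covered.

## Appendix A: Proofs

We use three standard inequalities.

- **Bernstein** (Vershynin, 2018). An average of $r$ i.i.d. copies of a product $\zeta\zeta'$ is within $C\|\zeta\|_{\psi_2}\|\zeta'\|_{\psi_2}(\sqrt{u/r}+u/r)$ of its mean, except with probability $2e^{-u}$.
- **Matrix Chernoff** (Tropp, 2012). Consider a sum of independent positive semidefinite $K\times K$ matrices of norm at most $b$, with mean $\succeq\lambda I$. The sum is $\succeq\lambda I/2$, except with probability $Ke^{-\lambda/(8b)}$.
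- **Chi-square tail** (Laurent and Massart, 2000). $\mathbb P(\chi_q^2>2q+3u)\le e^{-u}$.

### Proof of Theorem 1

We choose $C_1$ large, and then $C_0$ large in terms of $C_1$. In Steps 2–4, $C$ does not depend on $C_1$.

**Step 1: parameters and budgets.** For the choice (4), the inequality $1/(k\delta^2)\le n$ and (5) give $C_1L/(s\delta^2)\le n/4$. Since $n\ge C_0L^2$ and $n\delta\ge C_0L$, we also have $C_1Ls\le5C_1^2L^2k\le n/4$. Hence $2r\le n$.

Next, $s\le CLk$ and $k\le1/\delta$, so $sr\le CL^3/\delta^2$. Thus (3) is at most $CL^3Q_{\rm ad}$.

The first one-round version costs at most $CLkp^2/m$. In the second, $r\le CL(L+n_*)\le n/2$, so it costs at most $CL^2n_*p$.

For both choices of $s$ we have $s\ge C_1$ and
$$rs\delta^2\ge C_1L,\qquad r\ge C_1sL,\qquad r\delta\ge C_1L.\tag{6}$$
The third inequality follows by multiplying the first two.

**Step 2: the pool.** Let $A_S$ consist of the rows of $A$ in $S$. We claim that, except with probability $Cp^{-2}$,
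$$|S|\le2sp/m,\qquad|S\cap\mathcal G|\le2s,\qquad A_S^\top A_S\succeq\frac{s}{2\mu}I.$$
If $s=m$, then $S=[p]$ and this is immediate. Otherwise $s\ge C_1L$, and it follows from the scalar and matrix Chernoff bounds.

Put $B_0=\delta A_SJA_S^\top$. It has rank $K$, and its nonzero singular values are at least $s\delta/(2\mu)$. Moreover, $B_0-D^\circ_{SS}$ is diagonal with norm at most $\mu\delta$.

**Step 3: the seed.** If $\|w\|\le1$ and $w$ has at most $4s$ nonzero coordinates, then $\|w^\top z\|_{\psi_2}^2\le C(1+s\delta)$. Apply Bernstein's inequality on $1/4$-nets of the unit spheres of all such supports. These nets have at most $(9p)^{4s}$ points in total. Deleting the diagonal at most doubles the norm. Hence, except with probability $Cp^{-2}$,
$$\|\hat D_r^\circ-D^\circ\|_{(4s)}\le C(1+s\delta)\sqrt{sL/r}\le Cs\delta/\sqrt{C_1},$$
where the last step uses (6).

The matrix $D^\circ_{SS}$ is feasible in Step 2 of the algorithm, and $\hat B-D^\circ_{SS}$ has at most $4s$ nonzero rows. Therefore
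$$\|\hat B-B_0\|\le2\|\hat D_r^\circ-D^\circ\|_{(4s)}+\mu\delta\le\frac{s\delta}{16\mu}.\tag{7}$$
By Weyl's inequality, $\hat U$ has exactly $K$ columns, and the discarded eigenvalues have magnitude at most $s\delta/(16\mu)$. So $\|(I-\hat U\hat U^\top)B_0\|\le s\delta/(8\mu)$. It follows that $\|\hat U^\top w\|\ge\frac34\|w\|$ for every $w$ in the column space of $B_0$.

For $j\in\mathcal G$, the vector $w=\delta A_SJa_j$ lies in this space. It satisfies $\|w\|\ge\delta\sqrt s/(\sqrt2\mu)$ and $\|w-D^\circ_{Sj}\|\le\mu\delta$. Thus
$$\|\hat U^\top D^\circ_{Sj}\|\ge\frac{\delta\sqrt s}{2\mu}\quad(j\in\mathcal G),\qquad \hat U^\top D^\circ_{Sj}=0\quad(j\notin\mathcal G).\tag{8}$$

**Step 4: the scores.** The matrix $\tilde D$ uses subjects $r+1,\dots,2r$, so it is independent of $\hat U$. For each gene $j$ and each column of $\hat U$, let $w$ be that column with coordinate $j$ set to zero. Apply Bernstein's inequality to $(w^\top z)z_j$ in each group. Except with probability $Cp^{-2}$,
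$$\max_j\|\hat U^\top(\tilde D-D^\circ)_{Sj}\|\le C\sqrt{(1+s\delta)L/r}\le C\delta\sqrt{s/C_1}<\frac{\delta\sqrt s}{4\mu}.\tag{9}$$
By (8) and (9), every module gene outscores every other gene. This proves (a) and (b).

**Step 5: the fast version.** Here $2r\le n$, and Step 2 applies unchanged. Coordinatewise Bernstein bounds show that all entries of $\hat D_r^\circ-D^\circ$ and $\tilde D-D^\circ$ are at most $\eta=C\sqrt{L/r}\le C\delta/\sqrt{C_1}$ in magnitude, except with probability $Cp^{-2}$.

Thresholding at $\eta$ then removes every entry outside $\mathcal G\times\mathcal G$, and gives $\|\hat B-D^\circ_{SS}\|\le4s\eta$. The score errors are at most $\sqrt{2s}\,\eta$. So the final bounds in (7) and (9) hold, and recovery is exact.

The budget follows from (3). Computing or completing the pool block takes $O(r|S|^2)$ operations. The remaining steps take $O(s^3+rsp)$. This proves (c). ∎

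### Proof of Theorem 2

By conditioning on internal randomness and padding, we may assume that the procedure is deterministic and makes exactly $Q$ queries. Put
$$\epsilon=2m/p,\qquad c_1=c_0/3,\qquad\kappa=\lfloor c_1/(Ln\delta^2)\rfloor.$$
Then $n\delta^2\kappa\le c_1/L$ and $c_1k/L\le\kappa+1\le m$.

We first record a consequence of Lemma 1. Let $E_j$, $j\in[p]$, be sets of transcripts. For each $m$-set $G$ containing $j$, let $E_{j,G}\subset E_j$ satisfy the hypothesis of the lemma for the pair $(G\setminus\{j\},j)$. Since $\binom p{m-1}/\binom pm\le\epsilon$, summing the lemma over $G$ and $j$ gives
$$\mathbb E\sum_{j\in\mathcal G}\mathbf 1(E_{j,\mathcal G})\le8\epsilon\,\mathbb E'\sum_{j\in[p]}\mathbf 1(E_j)+Cp^{-9}.\tag{10}$$
Here $\mathbb E'$ refers to a uniformly random module of size $m-1$. In particular, with $E_j=\{j\in\hat{\mathcal G}\}$ the right side is at most $C\epsilon m$.

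**Step 1: the term $kp$.** By (5), $L/n_*\le L\delta\le n\delta^2$. So $d_t(j)\le\kappa$ implies (H1). By (10), the expected number of selected module genes with $d_Q(j)\le\kappa$ is at most $C\epsilon m$.

A gene with $d_Q(j)>\kappa$ has a time $t$ at which $d_t(j)=\kappa$ and query $t+1$ involves $j$. On any transcript, at most $2Q/(\kappa+1)$ pairs $(j,t)$ have this property. Apply (10) for each $t$ and sum. The expected number of such module genes is at most $C\epsilon Q/(\kappa+1)$. Hence
$$\text{recall}\le C\big(m/p+LQ/(kp)\big).\tag{11}$$

**Step 2: exposed genes.** Call $j\in\mathcal G$ *exposed* at time $t$ if $e_t(j,\mathcal G)>\kappa$. Let $R_t$ be the set of exposed genes. We use two counters:

- $N_1(t)$ counts pairs $(u,j)$ with $u\le t$ such that query $u$ involves $j\in\mathcal G\setminus R_{u-1}$.
- $N_2(t)$ counts times $u\le t$ at which query $u$ joins two distinct genes of $\mathcal G\setminus R_{u-1}$.

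We claim that
$$N_2(t)\ge\frac{\kappa+1}2\min\{|R_t|,\ \kappa+1\}.\tag{12}$$
List $R_t$ in order of exposure, breaking ties arbitrarily. When the $v$th gene becomes exposed, it has $\kappa+1$ distinct partners in $\mathcal G$. At least $\kappa+2-v$ of them do not precede it in the list. The queries to these partners were made while both genes were unexposed, and different values of $v$ give different pairs. Summing over $v\le\min\{|R_t|,\kappa+1\}$ proves (12).

Call time $t$ *calm* if
$$N_1(t)\le c_1/(L\delta)^2\quad\text{and}\quad N_2(t)<(\kappa+1)^2/2.$$
At a calm time, (12) gives $|R_t|\le\kappa$. Also, every query involving a still unexposed module gene is counted in $N_1(t)$. So for $j\in\mathcal G\setminus R_t$ and any $G\subset\mathcal G\setminus\{j\}$, the left side of (H2) is at most
$$n\delta^2\kappa+n\delta^2|R_t|+\delta^2LN_1(t)\le c_0/L.\tag{13}$$
For each fixed value of $\mathcal G$, calmness and exposure are functions of the transcript. Lemma 1 therefore applies to the events below.

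**Step 3: the process stays calm.** Let $\tau$ be the first time that is not calm, with $\tau=\infty$ if there is none. By (10) and (13), the expected increase of $N_1$ at query $t+1$, on the event that $t$ is calm, is at most $C\epsilon$.

For $N_2$, fix an $m$-set $G$ and distinct $i,j\in G$. Let $E$ be the event that $t$ is calm, $i$ and $j$ are unexposed, and query $t+1$ joins them. By (13), we may apply Lemma 1 to remove $j$ and then to remove $i$. This gives
$$P_G(E)\le64\,P_{G\setminus\{i,j\}}(\text{query }t+1\text{ joins }i\text{ and }j)+Cp^{-10}.$$
Sum over pairs and average over $G$. Each query joins at most one pair, and $\binom p{m-2}/\binom pm\le\epsilon^2$. So the expected increase of $N_2$ on the same event is at most $C\epsilon^2$. Thus
$$\mathbb EN_1(\tau\wedge Q)\le C\epsilon Q,\qquad\mathbb EN_2(\tau\wedge Q)\le C\epsilon^2Q.$$
Markov's inequality yields
$$\mathbb P(\tau\le Q)\le CL^2Q\big(\epsilon\delta^2+\epsilon^2/k^2\big).$$

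On $\{\tau>Q\}$, the selected unexposed module genes contribute at most $C\epsilon m$ in expectation, by (10) and (13). By (12), the exposed genes contribute at most
$$C\epsilon^2Q/(\kappa+1)\le Cm\epsilon^2Q/(\kappa+1)^2.$$
On $\{\tau\le Q\}$, we bound the overlap by $m$. Therefore
$$\text{recall}\le C\Big(\frac mp+L^2Q\Big[\frac{m\delta^2}p+\frac{m^2}{k^2p^2}\Big]\Big).\tag{14}$$
The smaller of (11) and (14) gives the adaptive bound.

**Step 4: nonadaptive procedures.** A module gene $j$ satisfies (H1) at time $Q$ unless $e_Q(j,\mathcal G)>\kappa$ or $d_Q(j)>c_1n_*/L^2$. The queries are now independent of $\mathcal G$, so
$$\mathbb E\sum_{j\in\mathcal G}e_Q(j,\mathcal G)\le2\epsilon^2Q,\qquad\mathbb E\sum_{j\in\mathcal G}d_Q(j)\le2\epsilon Q.$$
The expected number of exceptions is thus at most
$$\frac{2\epsilon^2Q}{\kappa+1}+\frac{2\epsilon QL^2}{c_1n_*}\le\frac{CmL^2Q}{Q_{\rm na}}.$$
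By (10), the other selected module genes contribute at most $C\epsilon m$. ∎

### Proof of Theorem 3

We use Lemma 3 below in place of Lemma 1. Steps 1 and 4 of the preceding proof use only (H1), so they are unchanged.

For the remaining term, declare no gene exposed. Then $N_1(t)=\sum_{j\in\mathcal G}d_t(j)$, and $N_2(t)$ counts all queries inside $\mathcal G$. Call $t$ calm if $N_1(t)\le c_1/(L\delta)^2$ and $N_2(t)\le\kappa$.

At a calm time, at most $2\kappa$ module genes have been paired with another module gene. So the modified condition (H2) of Lemma 3 holds for every $j\in\mathcal G$ and every $G\subset\mathcal G\setminus\{j\}$. The expectation bounds in Step 3 follow as before, and
$$\mathbb P(\tau\le Q)\le CL^2\epsilon\delta^2Q+C\epsilon^2Q/(\kappa+1).$$
The recall is at most $C\epsilon+\mathbb P(\tau\le Q)$. Combining this with (11) proves the bound.

Finally, $n\delta^2\ge1$ gives $k=1$, and $nm\le p$ gives $kp^2/m^2\ge p/(m\delta^2)$. In both cases the stated budget equals $Q_{\rm ad}$. ∎

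### Supporting lemmas

**Lemma 2 (Adaptive Gaussian measurements).** *Let $W\sim N(\theta,vI)$ under $P$ and $W\sim N(\theta+h,vI)$ under $P'$, where $v\ge1/2$. We observe $\langle b_1,W\rangle,\dots,\langle b_t,W\rangle$, where each $b_u$ is a function of the earlier observations. Let $\Pi$ be the projection onto the span of $b_1,\dots,b_t$. If $\|\Pi h\|^2\le\nu\le1/8$ on an event $E$ determined by the observations, then*
$$P'(E)\le2P(E)+e^{-1/(16\nu)}.$$

*Proof.* Orthonormalize the $b_u$ in order, replacing redundant vectors by zero, and call the results $\tilde b_u$. Put
$$c_u=\langle\tilde b_u,h\rangle/\sqrt v,\qquad \zeta_u=\langle\tilde b_u,W-\theta-h\rangle/\sqrt v.$$
Orthogonal components of an isotropic Gaussian vector are independent. So, by induction, under $P'$ each $\zeta_u$ with $\tilde b_u\neq0$ is standard normal given the past, and
$$\log\frac{dP'}{dP}=\sum_uc_u\zeta_u+\frac12\sum_uc_u^2$$
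for the observations. On $E$ we have $\sum_uc_u^2\le2\nu$. The exponential martingale inequality gives
$$P'\Big(\sum_uc_u\zeta_u>\tfrac12,\ \sum_uc_u^2\le2\nu\Big)\le e^{-1/(16\nu)}.$$
On the rest of $E$, the likelihood ratio is at most $e^{5/8}<2$. ∎

*Proof of Lemma 1.* Let $X_i,Y_i\in\mathbb R^n$ be the data for gene $i$, and put $W_i^\pm=X_i\pm Y_i$. Write $w^{(r)}$ for a vector $w$ with its coordinates beyond $r$ set to zero. Then
$$2r(\hat D_r)_{il}=\langle W_i^+,(W_l^-)^{(r)}\rangle+\langle W_l^+,(W_i^-)^{(r)}\rangle.\tag{15}$$
This formula defines the answers for any pair of arrays $W^+,W^-$.

For each of (H1) and (H2), we construct independent $\xi,\xi'\sim N(0,I_n)$ and a family of models $M(\alpha,\beta)$. The vector $\alpha$ enters only $W^+$, and $\beta$ enters only $W^-$. The model $M(\xi',\xi')$ has law $P_G$, and $M(\xi,\xi)$ has law $P_{G\cup\{j\}}$. We pass between them in three moves:
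$$(\xi',\xi')\ \to\ (\xi',\xi+\xi')\ \to\ (\xi,\xi+\xi')\ \to\ (\xi,\xi).\tag{16}$$
This path is modeled on the factorization of a rotation into three shears (Paeth, 1986).

Each move shifts one array and leaves the other frozen. Denote the frozen columns by $F_l$. The increments are $w=\xi$, $\ \xi-\xi'$ and $-\xi'$. The corresponding frozen arguments are $\xi'$, $\ \xi+\xi'$ and $\xi$. **In each move, the increment is independent of the frozen argument.**

By (15), each answer is linear in the moving array. The measurements of its $i$th column lie in a space $\mathcal S_i$, spanned by the vectors $F_l^{(r)}$ over the first $t$ queries $(i,l,r)$ that involve $i$. Let $\Pi_i$ project onto $\mathcal S_i$. All measurement vectors lie in the direct sum of these spaces. So a shift with columns $h_i$ satisfies
$$\|\Pi h\|^2\le\sum_i\|\Pi_ih_i\|^2.\tag{17}$$

To handle the adaptive choice of $\mathcal S_i$, we take a union bound over all lists of pairs $(l,r)$. There are $e^{Ld}$ lists of length $d$. For each, we use the chi-square inequality with $u=12Ld$. The total failure probability over all $d\ge1$ is at most $Cp^{-10}$.

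Below, the $Z_i$ and $g$ are further independent $N(0,I_n)$ vectors.

*Construction for (H2).* Set $X_j=\xi$. For $i\in G$, set
$$\begin{aligned}W_i^+&=\delta\alpha+\sqrt{\delta(1-\delta)}\,g+\sqrt{1-\delta}\,Z_i+Y_i,\\ W_i^-&=\delta\beta+\sqrt{\delta(1-\delta)}\,g+\sqrt{1-\delta}\,Z_i-Y_i.\end{aligned}$$
All other columns $X_l$, and all columns $Y_l$, are independent standard Gaussian vectors. Computing covariances confirms the two endpoint laws.

Fix a move. Condition on $\xi,\xi',g$, the frozen array, and all data outside $G$. The moving columns in $G$ are then Gaussian with covariance $vI$, where $v=4(1-\delta)/(2-\delta)\ge1$. The move shifts each of their means by $h_i=\delta w$.

Before conditioning, $w$ is independent of $(F_l)_{l\ne j}$ and has covariance $I$ or $2I$. So, outside an event of probability $Cp^{-10}$, two bounds hold:

- $\|w\|^2\le Cn$.
- For every $d$, the projection of $w$ onto the span of any $d$ vectors $F_l^{(r)}$ with $l\ne j$ has squared norm at most $CLd$.

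Use the first bound for the $e_t(j,G)$ genes paired with $j$, and the smaller of the two for the other genes. Then (17) gives
$$\|\Pi h\|^2\le C\Big(n\delta^2e_t(j,G)+\delta^2\sum_{i\in G}\min\{n,Ld_t(i)\}\Big).\tag{18}$$

*Construction for (H1).* Generate all genes other than $j$ from $P_G$. Let $\xi$ be $\sum_{l\in G}X_l$, scaled so that its coordinates have variance one. Put
$$\gamma=\frac{|G|\delta^2}{1+(|G|-1)\delta}\le\min\{\delta,\ m\delta^2\}\le\frac2{n_*}.\tag{19}$$
Coordinate by coordinate, $\sqrt\gamma\,\xi$ has covariance $\delta$ with each $X_l$, $l\in G$. The endpoint laws are therefore correct if we set
$$W_j^+=\sqrt\gamma\,\alpha+\sqrt{1-\gamma}\,Z_j+Y_j,\qquad W_j^-=\sqrt\gamma\,\beta+\sqrt{1-\gamma}\,Z_j-Y_j.$$

Fix a move. Condition on $\xi'$, on $F_j$, and on the data of all other genes. The moving column of gene $j$ is Gaussian with covariance $vI$, where $v=4(1-\gamma)/(2-\gamma)\ge1$. Its mean shifts by $h=\sqrt\gamma\,w$.

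Now fix a list of $d$ pairs $(l,r)$ containing $e$ distinct genes of $G$, and work before conditioning. Let $\bar h$ be the conditional mean of $h$ given the listed columns $F_l$. The rows of these columns and of $h$ are i.i.d. and jointly Gaussian. A row of the listed columns has covariance $\succeq I$, because of the independent terms $Y_l$. Its covariance with the corresponding coordinate of $h$ is at most $\delta$ in magnitude for $l\in G$. That covariance is zero for all other $l$, including $l=j$.

Consequently $\bar h\sim N(0,\omega I)$ with $\omega\le\min\{e\delta^2,2\gamma\}$. The residual $h-\bar h$ is independent of the listed columns and has coordinate variance at most $2\gamma$. The chi-square inequality now bounds the squared projection of $h$ onto the listed span by
$$2\omega(2n+36Ld)+4\gamma(2d+36Ld)\le C(n\delta^2e+\gamma Ld).$$
By the union bound over lists and (19), outside an event of probability $Cp^{-10}$,
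$$\|\Pi h\|^2\le C\big(n\delta^2e_t(j,G)+Ld_t(j)/n_*\big).\tag{20}$$

*Conclusion.* In both constructions, the exceptional event depends only on the conditioning variables. These have the same law before and after the move. Outside that event, (18) or (20) gives $\|\Pi h\|^2\le Cc_0/L$ on $E$, with $C$ absolute. Choose $c_0$ so that $Cc_0\le1/160$. Apply Lemma 2 conditionally and integrate. The probability of $E$ after the move is at most twice its probability before the move, plus $Cp^{-10}$. The three moves in (16) prove the lemma. ∎

**Lemma 3 (Separate queries).** *Lemma 1 holds for separate queries with one change. In (H2), $e_t(j,G)$ is replaced by the number of genes of $G$ that have been paired with another gene of $G\cup\{j\}$.*

*Proof.* Condition on the second sample. Use the same two constructions with $\alpha=\beta$, and make a single move from $\xi'$ to $\xi$. Its increment is $w=\xi-\xi'$.

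For (H1), we have $X_j=\sqrt\gamma\,\alpha+\sqrt{1-\gamma}\,Z_j$. Queries are off the diagonal, so given $\xi'$ and the other genes, each answer is known or linear in $X_j$. The conditional variance is $1-\gamma\ge1/2$. The derivation of (20) applies with $F_l=X_l$, $l\ne j$. A row of these columns has covariance $\succeq I/2$, which changes only a constant.

For (H2), condition on $\xi,\xi',g$ and the columns outside $G$. The columns in $G$ then have conditional variance $1-\delta\ge1/2$, and each shifts by $\delta w$. A query with exactly one gene in $G$ is a linear measurement along some $X_l^{(r)}$ with $l\notin G$. These columns, apart from $X_j$, are jointly independent of $w$. We answer a query with both genes in $G$ by measuring all $2n$ coordinates of their columns. Padding with zero measurements makes every query correspond to exactly $2n$ measurements.

A gene counted in the modified condition contributes at most $\delta^2\|w\|^2\le Cn\delta^2$ to (17). Every other gene is bounded as in (18). Lemma 2 completes the proof. ∎

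**Necessity of the sample size $n_*$.** Let $|G|=m-1$ and $j\notin G$. The representation used for (H1) shows that, for the full data,
$${\rm KL}(P_{G\cup\{j\}}\,\|\,P_G)=-\frac n2\log(1-\gamma)\le n\gamma\le\frac{2n}{n_*}.$$
By Pinsker's inequality, $P_{G\cup\{j\}}(j\in\hat{\mathcal G})\le P_G(j\in\hat{\mathcal G})+\sqrt{n/n_*}$. Summing as in (10) bounds the recall by $2m/p+\sqrt{n/n_*}$. This holds for every $n$, provided $\delta\le1/2$ and $2\le m\le p/2$.
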